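# Competing with the Globally Optimal Linear Controller in Memory-Limited LQG Control: One Shrinking Sweep with Extra Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward-backward sweep method (FBSM) for memory-limited partially observable stochastic control decreases the cost monotonically, but does not bound the distance to the global optimum. We obtain a global guarantee for the finite-horizon, discrete-time linear-quadratic-Gaussian (LQG) problem. Controllers are linear and time-varying, and their memory is limited in dimension but has no noise or cost. The plant may be unstable and time-varying. We assume bounded data, given full-order stabilizing gains, and a nondegeneracy condition, all with one constant $\alpha$.

Suppose that some controller with $r$ memory variables stabilizes the plant with the same constant. We compute, in polynomially many operations, a controller with at most $C(\alpha)\,r\varepsilon^{-1}\log^2(2/\varepsilon)$ memory variables. Its cost above the unrestricted LQG optimum is at most $1+\varepsilon$ times that of the best controller with $r$ variables. The constant does not depend on the horizon or on any dimension. A second bound is uniform in the time step of an Euler discretization, at the price of a memory overhead proportional to the number of inputs and outputs. We also show that FBSM alone has no such guarantee, however much extra memory it receives.

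## I. Introduction

A small controller cannot store the Kalman estimate of a large system. Memory-limited partially observable stochastic control (ML-POSC), introduced by Tottori and Kobayashi [2], fixes the size of the memory and optimizes its dynamics together with the control. In [1], they interpreted the optimality conditions as Pontryagin's minimum principle and proved that FBSM never increases the cost.

However, these conditions are only necessary. The question left open is whether one can compute a controller that is provably about as good as the best one with a given memory.

For linear controllers, this is the reduced-order LQG problem. The optimal projection equations of Hyland and Bernstein [3] are again necessary conditions. Zheng and Tang [4] recently proved that the time-invariant problem has no spurious local minima at full order, and exhibited spurious ones at reduced order. Controller reduction methods [5]–[7] measure their loss against the full-order controller, not against the best small one. Related design problems, such as static output feedback with bounded gains, are NP-hard [8]. For the analogous approximation problem of tensor trains, the bounds of [10], [11] lose a factor that grows with the length of the train, either in the error or in the rank.

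We compare a computed controller with the global optimum over a smaller memory. The comparison is multiplicative in the *excess cost*, the cost above the unrestricted LQG optimum, so it remains informative when that excess is very small. We consider linear time-varying controllers with noiseless, cost-free memory. Under Assumptions 1–3 below, we prove two bounds relative to the best controller with memory $r$.

- For unit time step, memory $C(r+m)\varepsilon^{-1}\log^2(2/\varepsilon)$ achieves the ratio $1+\varepsilon$. Here $m$ counts the nondecaying directions of the plant, and $m\le Cr$ if memory $r$ suffices for uniform stabilization.
- For every time step at most one and every $k>1$, memory $k(r+Cp\varepsilon^{-5})$ achieves the ratio $(1+\varepsilon)k/(k-1)$. Here $p$ is the number of inputs and outputs.

No small-gain condition is imposed on the plant, and no bound is imposed on the competing controllers. We know of no earlier guarantee of this kind for reduced-order LQG control.

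The main obstacle is feedback. The cost is quadratic in the Youla parameter [14], but a controller with a small memory can have a Youla parameter with a large one. We first show that a controller can cheaply simulate the short-range response of the plant, because all its signals pass through its memory. This leaves only a weak feedback loop. We then compress the optimal controller by one backward sweep. The quantity discarded by the sweep gives both an upper bound on our excess cost and a lower bound on that of every competitor.

Several tools are borrowed. The cancellation of the loop is the idea of internal model control [15]. The sweep resembles the tensor-train SVD [10], with the shrinkage rule and counting argument of Frequent Directions [12], [13]. We also use time-varying realization theory [9], staggered block factorizations as in [16], [17], and the Combes–Thomas argument [18].

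Section II formulates the problem. Section III reduces it to a weak feedback loop. Section IV presents the algorithm and the main theorems, and Section V compares them with FBSM. Section VI discusses the limitations. All proofs are in the Appendix.

## II. Memory-Limited LQG Problem

### A. Problem Formulation

Fix a time step $\tau\in(0,1]$ and times $t=1,\dots,N$. The state $x_t\in\mathbb R^{d_x}$, control $u_t\in\mathbb R^{d_u}$ and observation $y_t\in\mathbb R^{d_y}$ satisfy

$$x_{t+1}=x_t+\tau(A_tx_t+B_tu_t+w_t),\qquad y_t=H_tx_t+\nu_t. \tag{1}$$

The vectors $x_1,w_t,\nu_t$ are independent centered Gaussians with covariances $\Sigma_1$, $\sigma_t\sigma_t^\top/\tau$ and $I/\tau$. For small $\tau$, this is the Euler scheme of a partially observed linear diffusion. For $\tau=1$, it is a general discrete-time system. We put $p:=d_u+d_y$.

A *controller with memory $r$* has the form

$$z_t=F_tz_{t-1}+\kappa_ty_t,\qquad u_t=U_tz_t,\qquad z_t\in\mathbb R^r,\quad z_0=0. \tag{2}$$

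All three matrices are design variables. As in [1], the control sees the observation only through the memory. The objective function is

$$J:=\mathbb E\sum_{t=1}^N\big(x_t^\top Q_tx_t+|u_t|^2\big)\tau,\qquad Q_t\succeq0.$$

Positive definite control weights and observation covariances can be brought to this form by rescaling $u_t$ and $y_t$.

Let $J_\infty$ be the minimum over controllers with any memory, which is the classical LQG optimum. The excess cost is $\mathcal E:=J-J_\infty$, and $\mathcal E_r$ is its infimum over all controllers with memory $r$.

### B. Assumptions

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $\alpha\ge1$. Throughout, $C$ denotes constants that depend only on $\alpha$ and may change from line to line.

**Assumption 1.** The matrices $A_t,B_t,H_t,\sigma_t,Q_t,\Sigma_1$ have norm at most $\alpha$.

**Assumption 2.** Gains $L^c_t,L^o_t$ of norm at most $\alpha$ are given. For both $\bar A_t=A_t+B_tL^c_t$ and $\bar A_t=A_t+L^o_tH_t$, every solution of $x_{t+1}=x_t+\tau\bar A_tx_t$ started at any time $s$ satisfies

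$$|x_t|\le\alpha e^{-(t-s)\tau/\alpha}|x_s|\qquad(t\ge s). \tag{3}$$

This is uniform stabilizability and detectability, with no restriction on memory.

We stack signals over time and regard $B,H,Q,\sigma$ as block-diagonal matrices. Let $\Omega$ be the open-loop map from $w$ to $x$, and let $G_0:=H\Omega B$.

**Assumption 3.**
$$G_0^\top G_0\preceq\alpha(I+B^\top\Omega^\top Q\Omega B),\qquad G_0G_0^\top\preceq\alpha(I+H\Omega\sigma\sigma^\top\Omega^\top H^\top).$$

Assumption 3 holds if $H_t^\top H_t\preceq\alpha Q_t$ and $B_tB_t^\top\preceq\alpha\sigma_t\sigma_t^\top$. It also holds if $\|G_0\|^2\le\alpha$. Thus it covers both uniformly positive definite $Q_t,\sigma_t\sigma_t^\top$ and uniformly stable plants. Assumptions 1–3 are in force from now on.

Let $\Phi(t,s)$ be the open-loop transition matrix, and put $h:=\lceil\alpha\log(4\alpha)/\tau\rceil$. We define $m$ as the largest number of singular values above $1/2$ of any $\Phi(t+h,t)$, with $m=0$ if $N\le h$.

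A controller *stabilizes with constant $\alpha$* if the noise-free closed loop satisfies (3) whenever it is started at a time $s$ with zero memory.

**Proposition 1.** If some controller with memory $r$ stabilizes with constant $\alpha$, then $m\le rh$. In particular, $m=0$ if the uncontrolled plant satisfies (3). In all cases, $m\le Cd_u$.

*Proof.* See Appendix A.

### C. Problem Reformulation

A controller defines a map $u=Ky$ with blocks $K_{ts}=U_tF_t\cdots F_{s+1}\kappa_s$ for $t\ge s$. We call a block matrix *causal* if it is block lower triangular, and *strictly causal* if its diagonal blocks also vanish. It has *bandwidth $\ell$* if its blocks vanish for $t-s>\ell$. Its $t$-th block row and $s$-th block column are $K_{t\cdot}$ and $K_{\cdot s}$.

Let $P_{\ge t}$, $P_{\le t}$, and so on, be the projections onto the indicated times. For causal $K$, define

$$K_{\langle t\rangle}:=P_{\ge t}KP_{\le t},\qquad \operatorname{mem}K:=\max_t\operatorname{rank}K_{\langle t\rangle}.$$

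**Lemma 1.** Let all matrices be causal, and let $M$ be strictly causal.

(a) $K$ has a realization (2) with memory $r$ if and only if $\operatorname{mem}K\le r$.

(b) The memories of $K+K'$ and $KK'$ are at most $\operatorname{mem}K+\operatorname{mem}K'$. That of $K(I-MK)^{-1}$ is at most $\operatorname{mem}K+\operatorname{mem}M$. If $K$ is invertible, then $\operatorname{mem}K^{-1}\le2\operatorname{mem}K$.

(c) If $M,M',M''$ have bandwidth $\ell$, then
$$\operatorname{mem}\big(M'K(I-MK)^{-1}M''\big)\le(2\ell+1)\operatorname{mem}K.$$

*Proof.* See Appendix B.

Parts (a) and (b) are standard realization theory [9]. The point of (c) is that no signal dimension appears in the bound.

## III. Reduction to a Weak Feedback Loop

In this section, we change variables so that the excess cost becomes almost a Frobenius distance, while keeping track of the memory.

We call a block matrix $M$ a *kernel* if

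$$\|M_{ts}\|\le C\tau e^{-|t-s|\tau/C}\quad\text{for all }t,s.$$

We call it *local* if it is a kernel plus a block-diagonal matrix of norm at most $C$. Summing geometric series gives the following facts.

- Both classes are closed under sums, products, transposition and deletion of blocks.
- The product of a local matrix and a kernel, in either order, is a kernel.
- Local matrices have norm at most $C$. The block rows and columns of a kernel have norm at most $C\sqrt\tau$.

We write $M^{(a)}$ for the matrix with blocks $e^{a(t-s)\tau}M_{ts}$. This is a diagonal similarity. It preserves products, inverses, bandwidth and memory, and for small $|a|$ it preserves both classes.

### A. Stabilization

**Lemma 2.** One can compute a causal kernel $K_0$ with $\operatorname{mem}K_0\le Cm$ that stabilizes with constant $C$.

*Proof.* See Appendix C.

### B. Factorization of the Objective Function

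Write an arbitrary controller as $K=K_0+K'$. Let $X$ be the map from $w$ to $x$ in the closed loop with $K_0$, and define

$$G:=HXB,\qquad Y:=K'(I-GK')^{-1}.$$

Since $G$ is strictly causal, $K\mapsto Y$ is a bijection of causal matrices.

**Lemma 3.** $G$ is a kernel. One can compute a causal kernel $Y^*$ and causal local matrices $W,V$ with local inverses such that

$$\mathcal E[K]=\|W(Y-Y^*)V\|_F^2. \tag{4}$$

*Proof.* See Appendix D.

The factor $V$ comes from a Cholesky factorization forward in time, and $W$ from one backward in time.

### C. Internal Model

The matrices $G,W,V$ may have very large memory. We replace them by versions that a small controller can simulate.

**Lemma 4.** There is $a>0$, depending only on $\alpha$, with the following property. For $\eta\in(0,1)$, one can compute causal $\tilde G,\tilde W,\tilde V$ such that, for each $M\in\{G,W,V\}$, the matrix $(M-\tilde M)^{(a)}$ is strictly causal, has norm at most $C\eta$, and has block columns of norm at most $C\sqrt\tau$. Either of the following can be required in addition.

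(i) $\tilde G,\tilde W^{\pm1},\tilde V^{\pm1}$ have bandwidth at most $C\tau^{-1}\log(2/\eta)$.

(ii) $\tilde G,\tilde W,\tilde V$ have memory at most $Cp\eta^{-5}$.

*Proof.* See Appendix E.

Our new variable is

$$\theta:=\tilde WK'(I-\tilde GK')^{-1}\tilde V. \tag{5}$$

The map $K\mapsto\theta$ is a bijection of causal matrices, with inverse

$$K=K_0+\tilde W^{-1}\theta\big(I+\tilde V^{-1}\tilde G\tilde W^{-1}\theta\big)^{-1}\tilde V^{-1}. \tag{6}$$

Let $\theta^*$ correspond to the unrestricted optimum $Y=Y^*$. The remaining loop is described by

$$\Delta:=\tilde V^{-1}(G-\tilde G)\tilde W^{-1},\qquad \varphi(\theta):=\theta(I-\Delta\theta)^{-1}.$$

To measure the size of a causal matrix $\theta$, set

$$g_{ts}=g_{st}:=\|\theta_{\cdot t}\|\,\|P_{\ge t}\theta_{\cdot s}\|\quad(t\ge s),\qquad \gamma(\theta)^2:=\max_t\sum_sg_{ts}.$$

**Proposition 2.** Let $\eta\le1/C$. Then $\gamma(\theta^*)\|\Delta\|\le C\eta$, and every controller satisfies

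$$(1-C\eta)\|\varphi(\theta)-\varphi(\theta^*)\|_F^2\le\mathcal E[K]\le(1+C\eta)\|\varphi(\theta)-\varphi(\theta^*)\|_F^2. \tag{7}$$

In case (i) of Lemma 4, each of $\operatorname{mem}\theta$ and $\operatorname{mem}K'$ is at most $C\tau^{-1}\log(2/\eta)$ times the other. In case (ii), they differ by at most $Cp\eta^{-5}$.

*Proof.* See Appendix F.

There is no additive error in (7), because $\theta^*$ is the exact optimum in the new variable. The accuracy $\eta$ therefore does not have to improve as the excess cost becomes smaller.

## IV. Shrinking Sweep Method

### A. Shrinking Sweep

Fix an integer $d\ge1$. Start from the zero matrix $Z_{N+1}$ with $d$ rows. For $t=N,\dots,1$, form

$$M_t:=\begin{pmatrix}\theta^*_{t\cdot}\\ Z_{t+1}\end{pmatrix}P_{\le t},\qquad M_tM_t^\top=\sum_i\mu_iv_iv_i^\top,$$

where $\mu_1\ge\mu_2\ge\cdots$ and the $v_i$ form an orthonormal basis. Let $T_t$ have the $d$ rows $(1-\mu_{d+1}/\mu_i)^{1/2}v_i^\top$, $i\le d$, with $0/0:=1$. The retained and discarded parts are

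$$Z_t:=T_tM_t,\qquad R_t:=(I-T_t^\top T_t)^{1/2}M_t. \tag{8}$$

Split $T_t=(U_t^\top\ \ F_{t+1}^\top)$ and put $\kappa_t:=(Z_t)_{\cdot t}$. Through (2), these matrices define $\hat\theta$ with $\operatorname{mem}\hat\theta\le d$. The total discarded mass is

$$\Lambda:=\sum_t\|R_t\|_F^2.$$

**Lemma 5.** Put $\gamma=\gamma(\theta^*)$. There are matrices $\Psi_t=\Psi_tP_{\ge t}$ such that

$$\sum_t\Psi_t^\top\Psi_t\preceq I,\qquad R_t=\Psi_t\theta^*_{\langle t\rangle},\qquad \|R_t\|_F^2\ge(d+1)\|R_t\|^2.$$

Moreover,

$$\sum_tR_t^\top R_t\preceq\gamma^2I,\qquad\|\theta^*\|\le\gamma,\qquad\|\hat\theta\|\le2\gamma,\qquad\|\hat\theta-\theta^*\|_F^2\le\Lambda.$$

*Proof.* See Appendix G.

The next proposition is the key step. Its lower bound holds even for competitors so large that $\varphi$ is far from linear at them.

**Proposition 3.** Suppose that $\rho:=\gamma(\theta^*)\|\Delta\|<1/10$. Then

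$$\|\varphi(\hat\theta)-\varphi(\theta^*)\|_F^2\le\frac{\Lambda}{1-6\rho}. \tag{9}$$

Every causal $\theta$ with $\operatorname{mem}\theta\le r'\le d$ satisfies

$$\|\varphi(\theta)-\varphi(\theta^*)\|_F^2\ge(1-10\rho)\Big(1-\frac{r'}{d+1}\Big)\Lambda. \tag{10}$$

*Proof.* See Appendix H.

### B. Global Guarantee

**Algorithm 1 (shrinking sweep method).**

1. Compute the stabilizer $K_0$ of Lemma 2.
2. Compute $G,W,V,Y^*$ of Lemma 3.
3. Compute $\tilde G,\tilde W,\tilde V$ of Lemma 4, and then $\theta^*$.
4. Run the sweep (8) to obtain $\hat\theta$ and $\Lambda$.
5. Return a realization of the controller $\hat K$ obtained from $\hat\theta$ by (6).

We count real arithmetic operations and treat singular value decompositions as exact. The count is polynomial in $N,d_x,p,d$. The parameters $\eta$ and $d$ are chosen in Appendix I.

**Theorem 1.** Let Assumptions 1–3 hold, and let $r\ge1$ and $0<\varepsilon\le1$. Algorithm 1 with option (i) of Lemma 4 returns a controller satisfying

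$$\mathcal E[\hat K]\le(1+\varepsilon)\,\mathcal E_r,\qquad \operatorname{mem}\hat K\le\frac{C(r+m)}{\varepsilon}\left(\frac{\log(2/\varepsilon)}{\tau}\right)^2.$$

The constant $C$ depends only on $\alpha$.

**Theorem 2.** Let Assumptions 1–3 hold, and let $r\ge1$, $0<\varepsilon\le1$ and $k>1$. Algorithm 1 with option (ii) of Lemma 4 returns a controller satisfying

$$\mathcal E[\hat K]\le(1+\varepsilon)\frac{k}{k-1}\,\mathcal E_r,\qquad \operatorname{mem}\hat K\le k\big(r+Cp\varepsilon^{-5}\big).$$

The constant $C$ depends only on $\alpha$. In particular, both bounds are uniform in $\tau$.

*Proof of Theorems 1 and 2.* See Appendix I.

**Corollary 1.** In Theorem 1, let $\tau=1$, and suppose that some controller with memory $r$ stabilizes with constant $\alpha$. Then $\operatorname{mem}\hat K\le Cr\varepsilon^{-1}\log^2(2/\varepsilon)$.

*Proof.* Proposition 1 gives $m\le Cr$. ∎

The stabilizing controller in Corollary 1 need not be known. The infimum $\mathcal E_r$ still ranges over all controllers with memory $r$, stabilizing or not.

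## V. Relationship with the Forward-Backward Sweep Method

Each update of FBSM minimizes the objective over the state and memory controls at one time, with the other times fixed [1, Lemma 2]. Within the class (2), the corresponding update minimizes over one triple $(U_t,F_{t+1},\kappa_{t+1})$. As in [1, Theorem 3], the current value is kept if it is already a minimizer.

**Proposition 4.** There is an absolute constant $\alpha$ with the following property. For every $d\ge1$ and $c>0$, there is a problem satisfying Assumptions 1–3, with $\tau=1$, $N=4$ and $m=0$, in which some controller with memory $d$

- is a fixed point of FBSM,
- is a local minimum among controllers with memory $d$, and
- has excess cost greater than $c\,\mathcal E_1$.

*Proof.* See Appendix J.

Thus extra memory and local optimality together do not give a global guarantee. On the other hand, FBSM never increases the cost. If it is initialized with the output of Algorithm 1, all its iterates retain the corresponding bound of Theorem 1 or 2.

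## VI. Discussion

We showed that the global optimum over linear controllers with a small memory can be matched, up to a factor close to one in the excess cost, with a memory that does not grow with the horizon or the state dimension. The method also certifies its result: inequality (13) below turns the computed number $\Lambda$ into a lower bound on $\mathcal E_r$.

The result has several limits.

- It uses extra memory. We do not compute the optimum at memory exactly $r$, nor prove that our overhead is necessary.
- The constants were not optimized and grow rapidly with $\alpha$. The bounds are of interest when $d_x$ is large, since memory $d_x$ already attains $J_\infty$.
- The controller is time-varying even when the plant is not.
- Theorem 2 is uniform over Euler discretizations, but we do not construct a continuous-time limit.
- Nonlinear controllers, memory noise and memory control costs, all of which ML-POSC allows, are not covered.

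## Appendix: Proof

### A. Proof of Proposition 1

Without noise,

$$x_{t+h}=\Phi(t+h,t)x_t+\tau\sum_{j=t}^{t+h-1}\Phi(t+h,j+1)B_ju_j.$$

Under a feedback satisfying (3), the left side is a linear map of $x_t$ of norm at most $1/4$. Hence it suffices to count the singular values above $1/4$ of the sum, viewed as a map of $x_t$.

If $u_j=U_jz_j$ with $z_j\in\mathbb R^r$, the sum has rank at most $rh$. If $u_j=L_j^cx_j$, it has nuclear norm at most $Cd_u$, because $h\tau\le C$. Both claims follow. ∎

### B. Proof of Lemma 1

(a) In a realization, $K_{\langle t\rangle}$ factors through $z_t$. Conversely, let the $r$ rows of $Z_t$ span the row space of $K_{\langle t\rangle}$. The rows of $Z_tP_{\le t-1}$ lie in the row space of $K_{\langle t-1\rangle}$, so $Z_tP_{\le t-1}=F_tZ_{t-1}$ for some $F_t$. Also $K_{t\cdot}=U_tZ_t$ for some $U_t$. Take $z_t=Z_ty$ and $\kappa_t=(Z_t)_{\cdot t}$.

(b) For parallel, series and feedback connections, store both memories. In the feedback case, the current output of $M$ is determined by its previous memory. For the inverse, store $z_t$ and

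$$y_t=K_{tt}^{-1}(u_t-U_tF_tz_{t-1}).$$

The dimension of $y_t$ is $\operatorname{rank}K_{tt}\le\operatorname{mem}K$.

(c) The composite system feeds $M''y+Mu$ into $K$, where $u$ is the output of $K$, and returns $M'u$. Take a realization of $K$ with memory $\operatorname{mem}K$. Store $z_t,\dots,z_{t-\ell}$ and the partial sums

$$\pi_t^j:=\sum_{s\le t}\kappa_{t+j}M''_{t+j,s}y_s,\qquad j=1,\dots,\ell.$$

Set $\pi^{\ell+1}=0$, and set all terms with out-of-range indices to zero. Then

$$\pi^j_t=\pi^{j+1}_{t-1}+\kappa_{t+j}M''_{t+j,t}y_t,$$

$$z_t=F_tz_{t-1}+\pi^1_{t-1}+\kappa_tM''_{tt}y_t+\kappa_t\sum_{j=1}^\ell M_{t,t-j}U_{t-j}z_{t-j}.$$

The output is $\sum_{j=0}^\ell M'_{t,t-j}U_{t-j}z_{t-j}$. This is a realization with $2\ell+1$ stored vectors of dimension $\operatorname{mem}K$. ∎

### C. Proof of Lemma 2

Put $t_j=1+jh$. Let $\Pi_j$ be the orthogonal projection onto the right singular vectors of $\Phi(t_{j+1},t_j)$ with singular value above $1/2$. Set $\Pi_j=0$ if $t_{j+1}>N$. Note that $1\le h\tau\le C$.

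Consider a controller with an observer $\hat x$ and a reference state $\bar x$, both initially zero:

$$\hat x_{t+1}=\hat x_t+\tau\big(A_t\hat x_t+B_tu_t+L^o_t(H_t\hat x_t-y_t)\big),$$

$$\bar x^-_{t+1}=\bar x_t+\tau(A_t\bar x_t+B_tu_t),\qquad u_t=L^c_t\bar x_t.$$

Here $\bar x_t=\bar x_t^-$, except that at $t=t_j$ we add $q_j:=\Pi_j(\hat x_t-\bar x_t^-)$.

Start the noise-free loop at time $s$. The error $e=x-\hat x$ satisfies (3). The difference $f=x-\bar x$ follows the open-loop dynamics between the times $t_j$. At $t_j$, it changes from $f^-$ to $(I-\Pi_j)f^-+\Pi_je$. Therefore

$$|f^-_{t_{j+1}}|\le\tfrac12|f^-_{t_j}|+C|e_{t_j}|.$$

Growth within one window is at most $C$. Hence $f_t$ and $q_j=\Pi_j(f^-_{t_j}-e_{t_j})$ decay exponentially. The state $\bar x$ is the response of the stable dynamics $A+BL^c$ to the jumps $q_j$, so it also decays. Thus

$$|x_t|\le Ce^{-(t-s)\tau/C}|x_s|.$$

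Choose an integer $n\le C$ such that this factor is at most $1/2$ when $t-s=nh$. Define $K_0$ by resetting $\hat x$ and $\bar x^-$ to zero at the times $t_0,t_n,t_{2n},\dots$. The estimate restarts at each reset, and each complete period halves the state. Hence $K_0$ stabilizes with constant $C$.

The matrix $K_0$ is block diagonal over the periods. Within one period, $u$ depends on $y$ only through at most $n$ vectors $q_j$, each in a space of dimension at most $m$. Therefore $\operatorname{mem}K_0\le nm$.

Finally, $y_s$ enters with the factor $\tau L^o_s$. Until the next reset, it passes through at most $nh$ steps of norm at most $1+C\tau$ and at most $n$ bounded jumps. Hence $K_0$ is a kernel. ∎

### D. Proof of Lemma 3

*Local factorization.* Let $S$ be symmetric and local, with $S\succeq I/C$. We claim that its causal Cholesky factor $V$, defined by $S=VV^\top$, is local and has a local inverse.

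Summing over block diagonals gives $\|S^{(a)}-S\|\le C|a|$ for small $|a|$. Hence $\|(S^{-1})^{(a)}\|\le C$ for $|a|\le a_0$, where $a_0>0$ depends only on $\alpha$. Write $S=S_0+S_1$, where $S_0$ is its block diagonal. Then

$$S^{-1}=S_0^{-1}-S_0^{-1}S_1S_0^{-1}+S_0^{-1}S_1S^{-1}S_1S_0^{-1}.$$

The block rows and columns of $S_1^{(a)}$ have norm at most $C\sqrt\tau$. After weighting, every block of the last term therefore has norm at most $C\tau$. Taking $a=\pm a_0$ shows that $S^{-1}$ is local.

The same argument applies, with the same constants, to the principal submatrix $S_{[t]}$ on times $1,\dots,t$. For $s\le t$,

$$(V^{-1})_{ts}=V_{tt}^\top(S_{[t]}^{-1})_{ts},\qquad\|V_{tt}\|^2\le\|S\|.$$

So $V^{-1}$ is local, and so is $V=SV^{-\top}$. Reversing time gives the same claim for $S=W^\top W$ with $W$ causal.

*The closed loop.* By Lemma 2, $X$ and $G$ are kernels. Let $x^\circ,y^\circ,u^\circ$ be the signals under $K_0$, and put $\zeta^\circ=(Q^{1/2}x^\circ,u^\circ)$. The state $x^\circ$ is $X(w+BK_0\nu)$ plus an exponentially decaying response to $x_1$. Consequently,

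$$S_y:=\tau\,\mathbb E[y^\circ y^{\circ\top}]\ \text{ is local},\qquad S_{\zeta y}:=\tau\,\mathbb E[\zeta^\circ y^{\circ\top}]\ \text{ is a kernel}.$$

With $u=K_0y+u'$, we have $y=y^\circ+Gu'$ and

$$(Q^{1/2}x,u)=\zeta^\circ+\mathcal Pu',\qquad \mathcal P:=\begin{pmatrix}Q^{1/2}XB\\ I+K_0G\end{pmatrix}.$$

The matrix $S_u:=\mathcal P^\top\mathcal P$ is local.

*Positivity.* With zero noise and zero initial state, $u'=u-K_0G_0u$ and $|\mathcal Pu'|^2=|Q^{1/2}\Omega Bu|^2+|u|^2$. Assumption 3 gives $|u'|\le C|\mathcal Pu'|$, so $S_u\succeq I/C$.

The signal $y^\circ$ is $(I-G_0K_0)^{-1}$ times the uncontrolled observation. For a vector $b$, put $b'=(I-G_0K_0)^{-\top}b$. Then

$$b^\top S_yb\ge|b'|^2+|\sigma^\top\Omega^\top H^\top b'|^2,\qquad b=b'-K_0^\top G_0^\top b'.$$

Assumption 3 gives $S_y\succeq I/C$.

*Completing the square.* Factor $S_y=VV^\top$ and $S_u=W^\top W$. Under $K$, we have $u'=Yy^\circ$. With $\langle\cdot,\cdot\rangle$ the Frobenius inner product,

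$$J[K]=J[K_0]+2\langle WYV,\ W^{-\top}\mathcal P^\top S_{\zeta y}V^{-\top}\rangle+\|WYV\|_F^2.$$

The matrix $WYV$ ranges over all causal matrices. Define $WY^*V$ to be minus the causal part of $W^{-\top}\mathcal P^\top S_{\zeta y}V^{-\top}$. Then $Y^*$ is a kernel and (4) holds. ∎

### E. Proof of Lemma 4

Choose $a$ so small that $G,Y^*$ remain kernels and $W^{\pm1},V^{\pm1}$ remain local after weighting. We approximate the weighted matrices and then undo the weighting. It therefore suffices to prove unweighted estimates.

(i) For $G$, delete the blocks with $t-s>\ell$. The error is a kernel of norm at most $Ce^{-\ell\tau/C}$.

Let $M$ be $W$ or $V$. Partition time into intervals of length $2\ell$, and form a second partition by shifting the boundaries by $\ell$. To *restrict* a matrix to a partition means to delete the blocks that join different intervals. On causal matrices, restriction preserves products and inverses.

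Let $M_1$ be the restriction of $M$ to the first partition, and put $M'=M_1^{-1}M$. Then $M'$ is local, uniformly in $\ell$, and its restriction to the first partition is $I$. Let $M_2$ be the restriction of $M'$ to the second partition, and put $\tilde M=M_1M_2$. Both $\tilde M$ and its inverse have bandwidth $4\ell$.

A nonzero block of $M'-M_2$ crosses a boundary of each partition, so it has $t-s>\ell$. Thus $M-\tilde M=M_1(M'-M_2)$ is a strictly causal kernel of norm at most $Ce^{-\ell\tau/C}$. Take $\ell=\lceil C\tau^{-1}\log(2/\eta)\rceil$.

(ii) Partition time into intervals of $n=\max(1,\lfloor\eta/\tau\rfloor)$ steps. The duration $\delta=n\tau$ lies in $[\eta/2,1]$. Keep the diagonal blocks $M_{tt}$, and delete the other blocks within each interval. The error has norm at most $C(n-1)\tau\le C\eta$.

Consider the submatrix joining two intervals whose indices differ by $j\ge1$. Its operator norm is at most $C\delta e^{-j\delta/C}$, and its Frobenius norm is at most $\sqrt p$ times this bound. Delete it if $j\delta>C\log(2/\eta)$. Otherwise, truncate its singular value decomposition to rank $\lceil p/\eta^2\rceil$, which changes it by at most $C\eta\delta e^{-j\delta/C}$ in operator norm. Summing over $j$ gives $\|M-\tilde M\|\le C\eta$.

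The error of each truncation is an orthogonal projection times the original submatrix. Hence

$$\|(M-\tilde M)_{\cdot s}\|^2\le\sum_{t>s}\|M_{ts}\|^2\le C\tau.$$

Finally, $\tilde M_{\langle t\rangle}$ meets one diagonal block and at most $C\eta^{-2}\log^2(2/\eta)$ retained submatrices. Its rank is therefore at most $Cp\eta^{-5}$. ∎

### F. Proof of Proposition 2

For small $\eta$, the matrices $\tilde W^{\pm1}$ and $\tilde V^{\pm1}$ have norm at most $C$. Hence $\|\Delta\|\le C\eta$.

Put $\Delta_0=G-\tilde G$ and $\tilde Y=K'(I-\tilde GK')^{-1}$. From

$$I-GK'=(I-\Delta_0\tilde Y)(I-\tilde GK'),$$

we get $Y=\tilde Y(I-\Delta_0\tilde Y)^{-1}$, and so $\tilde WY\tilde V=\varphi(\theta)$. By (4),

$$\mathcal E[K]=\big\|W\tilde W^{-1}\big(\varphi(\theta)-\varphi(\theta^*)\big)\tilde V^{-1}V\big\|_F^2.$$

Both $W\tilde W^{-1}$ and $\tilde V^{-1}V$ are within $C\eta$ of the identity. This proves (7).

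Solving for $\tilde Y$ at $Y=Y^*$ gives

$$\theta^*=\tilde W(I+Y^*\Delta_0)^{-1}\big(Y^*V+Y^*(\tilde V-V)\big).$$

After weighting by $a$, the first two factors have norm at most $C$, by a Neumann series. The last factor has block columns of norm at most $C\sqrt\tau$, by Lemma 4 and because $Y^*V$ is a kernel. Hence

$$\|P_{\ge t}\theta^*_{\cdot s}\|\le C\sqrt\tau\,e^{-a(t-s)\tau}\qquad(t\ge s).$$

Thus $g_{ts}\le C\tau e^{-a|t-s|\tau}$ and $\gamma(\theta^*)\le C$.

The memory bounds follow by applying Lemma 1(c) in case (i), and Lemma 1(b) in case (ii), to (5) and (6). ∎

### G. Proof of Lemma 5

The eigenvalues of $R_tR_t^\top$ are $\min(\mu_i,\mu_{d+1})$. The largest $d+1$ of them are equal, so $\|R_t\|_F^2\ge(d+1)\|R_t\|^2$.

For a control sequence $u$, define linear maps by $O_{N+1}=0$ and

$$O_tu:=T_t\begin{pmatrix}u_t\\O_{t+1}u\end{pmatrix},\qquad \Psi_tu:=(I-T_t^\top T_t)^{1/2}\begin{pmatrix}u_t\\O_{t+1}u\end{pmatrix}.$$

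Then $|O_tu|^2+|\Psi_tu|^2=|u_t|^2+|O_{t+1}u|^2$. Summing over $t\ge s$ yields

$$O_s^\top O_s+\sum_{t\ge s}\Psi_t^\top\Psi_t=P_{\ge s}. \tag{11}$$

Backward induction gives $Z_t=O_t\theta^*P_{\le t}$ and $R_t=\Psi_t\theta^*P_{\le t}$. This proves the first set of claims.

For $t\ge s$, block $(t,s)$ of $\sum_jR_j^\top R_j$ is

$$(\theta^*_{\cdot t})^\top\Big(\sum_{j\ge t}\Psi_j^\top\Psi_j\Big)\theta^*_{\cdot s}.$$

By (11), its norm is at most $g_{ts}$. The blocks of $\theta^{*\top}\theta^*$ obey the same bound. The Schur test shows that both matrices have norm at most $\gamma^2$.

Block $t\ge s$ of $O_s^\top$ is $U_tF_t\cdots F_{s+1}$, and $\kappa_s=O_s\theta^*_{\cdot s}$. Hence $\hat\theta_{\cdot s}=O_s^\top O_s\theta^*_{\cdot s}$, and (11) gives

$$\theta^*-\hat\theta=\sum_t\Psi_t^\top R_t.$$

The matrix $(\Psi_1^\top\ \cdots\ \Psi_N^\top)$ is a contraction. Therefore

$$(\theta^*-\hat\theta)^\top(\theta^*-\hat\theta)\preceq\sum_tR_t^\top R_t.$$

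Taking the trace and the norm proves the last two claims. ∎

### H. Proof of Proposition 3

For any causal $\theta$, with $E:=\theta-\theta^*$,

$$\varphi(\theta)-\varphi(\theta^*)=(I-\theta\Delta)^{-1}E(I-\Delta\theta^*)^{-1}.$$

For $\theta=\hat\theta$, Lemma 5 bounds the squared Frobenius norm by $\Lambda(1-2\rho)^{-2}(1-\rho)^{-2}$. This proves (9).

*Recentering.* Now let $\operatorname{mem}\theta\le r'$. Put

$$D:=(I-\theta^*\Delta)\big(\varphi(\theta)-\varphi(\theta^*)\big)(I-\Delta\theta^*),\qquad\Delta':=\Delta(I-\theta^*\Delta)^{-1}.$$

Then $\Delta'$ is strictly causal, and $\rho':=\gamma\|\Delta'\|\le\rho/(1-\rho)$. Since $I-\theta\Delta=(I-E\Delta')(I-\theta^*\Delta)$, we have $D=(I-E\Delta')^{-1}E$. Equivalently,

$$(I+D\Delta')E=D=E(I+\Delta'D).$$

*A rank identity.* Causality gives $E_{\langle t\rangle}=E-P_{<t}E-EP_{>t}$, and likewise for $D$. Therefore

$$(I+D\Delta')E_{\langle t\rangle}(I+\Delta'D)=D_{\langle t\rangle}+D(\Delta'-\Delta'P_{<t}-P_{>t}\Delta')D.$$

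By strict causality, the matrix in the last parentheses equals $-P_{>t}\Delta'P_{<t}$. Adding the contribution of $\theta^*$ gives

$$(I+D\Delta')\theta_{\langle t\rangle}(I+\Delta'D)=\theta^*_{\langle t\rangle}+D_{\langle t\rangle}+D\Delta'\theta^*_{\langle t\rangle}+\theta^*_{\langle t\rangle}\Delta'D+D\Gamma_tD, \tag{12}$$

where

$$\Gamma_t:=\Delta'\theta^*_{\langle t\rangle}\Delta'-P_{>t}\Delta'P_{<t},\qquad\gamma\|\Gamma_t\|\le\rho'+\rho'^2.$$

The left side of (12) has rank at most $r'$.

*Testing against the discarded parts.* Multiply (12) on the left by $\Psi_t$. We find that $R_t+f_t+\Psi_tD\Gamma_tD$ has rank at most $r'$, where

$$f_t:=\Psi_tDP_{\le t}+\Psi_tD\Delta'\theta^*_{\langle t\rangle}+R_t\Delta'D.$$

For any matrix $M$ of matching size, Lemma 5 gives

$$\sum_t\|\Psi_tM\|_F^2\le\|M\|_F^2,\qquad\sum_t\|R_tM\|_F^2\le\gamma^2\|M\|_F^2.$$

It follows that $\big(\sum_t\|f_t\|_F^2\big)^{1/2}\le(1+2\rho')\|D\|_F$.

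Let $\Pi_t$ project onto the orthogonal complement of the range of $R_t+f_t+\Psi_tD\Gamma_tD$, and put $\lambda^2:=\sum_t\|\Pi_tR_t\|_F^2$. Since $I-\Pi_t$ has rank at most $r'$,

$$\lambda^2\ge\sum_t\big(\|R_t\|_F^2-r'\|R_t\|^2\big)\ge\Big(1-\frac{r'}{d+1}\Big)\Lambda.$$

On the other hand, the definition of $\Pi_t$ and the Cauchy–Schwarz inequality give

$$\begin{aligned}\lambda^2&=-\sum_t\langle\Pi_tR_t,f_t\rangle-\sum_t\langle\Pi_tR_tD^\top,\Psi_tD\Gamma_t\rangle\\&\le(1+2\rho')\lambda\|D\|_F+(\rho'+\rho'^2)\|D\|_F^2.\end{aligned}$$

No smallness of $D$ has been used. Applying $2xy\le x^2+y^2$ to the first term, we obtain

$$\lambda^2\le(1+6\rho'+6\rho'^2)\|D\|_F^2\le(1-\rho)^{-6}\|D\|_F^2.$$

Finally, $\|D\|_F\le(1+\rho)^2\|\varphi(\theta)-\varphi(\theta^*)\|_F$, and $(1-\rho)^6(1+\rho)^{-4}\ge1-10\rho$. This proves (10). ∎

### I. Proof of Theorems 1 and 2

Suppose that an integer $r'\le d$ bounds $\operatorname{mem}\theta$ for every controller with memory $r$. Propositions 2 and 3 give

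$$\mathcal E[\hat K]\le(1+C\eta)\Lambda,\qquad \mathcal E_r\ge(1-C\eta)\Big(1-\frac{r'}{d+1}\Big)\Lambda. \tag{13}$$

Take $\eta=\varepsilon/C$ with $C$ sufficiently large. Then

$$\mathcal E[\hat K]\le\frac{1+\varepsilon/4}{1-r'/(d+1)}\,\mathcal E_r. \tag{14}$$

By Lemmas 1 and 2, every controller with memory $r$ has $\operatorname{mem}K'\le r+Cm$.

For Theorem 1, let $b\le C\tau^{-1}\log(2/\varepsilon)$ be the memory factor in Proposition 2. Take $r'=\lceil b(r+Cm)\rceil$ and $d=\lceil4r'/\varepsilon\rceil$. The ratio in (14) is at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. Also $\operatorname{mem}\hat K\le Cm+bd$, which gives the stated bound.

For Theorem 2, Proposition 1 gives $m\le Cp$. Take $r'=r+\lceil Cp\varepsilon^{-5}\rceil$ and $d=\lfloor kr'\rfloor$. Then $r'/(d+1)<1/k$, so the ratio in (14) is at most $(1+\varepsilon)k/(k-1)$. Also $\operatorname{mem}\hat K\le d+Cp\varepsilon^{-5}$, which gives the stated bound after enlarging $C$.

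All constructions, including the realization in Lemma 1(a), use polynomially many matrix products, inverses, Cholesky factorizations and singular value decompositions, on matrices of polynomial size. ∎

### J. Proof of Proposition 4

*The problem.* Let $d_u=d_y=d+1$. Let $S=(I_d\ \ 0)$, and let $e$ be the last coordinate vector. For $0<\delta\le1$, define a causal matrix on times $1,2,3$ by

$$K^*_{tt}=\delta S^\top S,\qquad K^*_{31}=ee^\top,\qquad K^*_{21}=K^*_{32}=0.$$

The state consists of three constant, independent standard Gaussian vectors $\xi^1,\xi^2,\xi^3$ and a vector $\chi$. Set $\chi_1=0$, $y_4=\nu_4$, and

$$y_t=\xi^t+\nu_t,\qquad\chi_{t+1}=u_t-4\sum_{s\le t}K^*_{ts}\xi^s\qquad(t\le3).$$

The state cost is $|\chi_t|^2$. All data have absolutely bounded norms, $N=4$, and $G_0=0$. Hence, for a large absolute $\alpha$, the assumptions hold with zero gains, and $m=0$.

Completing the square gives

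$$\mathcal E[K]=4\sum_{s\le t\le3}\|K_{ts}-K^*_{ts}\|_F^2+\mathbb E|u_4|^2.$$

Storing $e^\top y_1$ until time 3 shows that $\mathcal E_1\le12d\delta^2$.

Let $K^\circ$ be the controller with $F_t=0$, $\kappa_t=S$, $U_t=\delta S^\top$ for $t\le3$, and $U_4=0$. Its excess cost is $4$, which exceeds $c\,\mathcal E_1$ for small $\delta$.

*Fixed point.* An update of one triple leaves at least one of $F_2,F_3$ equal to zero. Thus $K_{31}=U_3F_3F_2\kappa_1=0$, and the excess cost remains at least $4$.

*Local minimum.* Fix $\delta$. Let $K$ have memory $d$, and let $D$ be the restriction of $K-K^\circ$ to times $1,2,3$. For small $D$, the matrices $SK_{11}S^\top$ and $SK_{22}S^\top$ are invertible. Their Schur complements in $K_{\langle1\rangle}$ and $K_{\langle2\rangle}$ vanish, because those matrices have rank at most $d$. Therefore

$$SK_{21}e=(SK_{21}S^\top)(SK_{11}S^\top)^{-1}(SK_{11}e)=O(\|D\|_F^2),$$

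$$e^\top K_{31}e=(e^\top K_{32}S^\top)(SK_{22}S^\top)^{-1}(SK_{21}e)=O(\|D\|_F^3).$$

It follows that $\mathcal E[K]\ge4\big(1-2e^\top K_{31}e+\|D\|_F^2\big)\ge4$ for small $D$. Since $K$ depends continuously on the matrices in (2), $K^\circ$ is also a local minimum in those parameters. ∎

## References

[1] T. Tottori and T. J. Kobayashi, "Pontryagin's minimum principle and forward-backward sweep method for the system of HJB-FP equations in memory-limited partially observable stochastic control," arXiv:2210.13040, 2022.

[2] T. Tottori and T. J. Kobayashi, "Memory-limited partially observable stochastic control and its mean-field control approach," *Entropy*, vol. 24, 1599, 2022.

[3] D. C. Hyland and D. S. Bernstein, "The optimal projection equations for fixed-order dynamic compensation," *IEEE Trans. Automat. Control*, vol. 29, 1984.

[4] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

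[5] E. A. Jonckheere and L. M. Silverman, "A new set of invariants for linear systems: Application to reduced order compensator design," *IEEE Trans. Automat. Control*, vol. 28, 1983.

[6] B. D. O. Anderson and Y. Liu, "Controller reduction: Concepts and approaches," *IEEE Trans. Automat. Control*, vol. 34, 1989.

[7] Z. Ren, Y. Zheng, M. Fazel, and N. Li, "On controller reduction in linear quadratic Gaussian control with performance bounds," in *Learning for Dynamics and Control*, 2023.

[8] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[9] P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*. Kluwer, 1998.

[10] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, 2011.

[11] A. V. Mahankali, D. P. Woodruff, and Z. Zhang, "Near-linear time and fixed-parameter tractable algorithms for tensor decompositions," arXiv:2207.07417, 2022.

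[12] E. Liberty, "Simple and deterministic matrix sketching," in *Proc. ACM SIGKDD*, 2013.

[13] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, "Frequent Directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, vol. 45, 2016.

[14] D. C. Youla, H. A. Jabr, and J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers, Part II: The multivariable case," *IEEE Trans. Automat. Control*, vol. 21, 1976.

[15] C. E. García and M. Morari, "Internal model control. 1. A unifying review and some new results," *Ind. Eng. Chem. Process Des. Dev.*, vol. 21, 1982.

[16] G. Strang, "Fast transforms: Banded matrices with banded inverses," *Proc. Natl. Acad. Sci. USA*, vol. 107, 2010.

[17] J. Haah, M. B. Hastings, R. Kothari, and G. H. Low, "Quantum algorithm for simulating real time evolution of lattice Hamiltonians," in *Proc. IEEE FOCS*, 2018.

[18] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.
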